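# Reserve admission for ride-hailing with a square-root guarantee in the number of regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle that accepts a ride may be carried to a place where no further request comes. We consider immediate admission for a fixed fleet in $S$ regions, with no empty relocation and all vehicles initially idle. Requests form independent Poisson processes whose rates are known and bounded but may vary arbitrarily over time. The usual mean-demand plan can overstate optimal revenue by any factor in this model. We strengthen it with an availability constraint and construct a randomized policy that earns at least $1/(15\sqrt S)$ of the strengthened plan's value, and hence of optimal online revenue. The guarantee holds for every network, fleet size, initial placement, fare structure and horizon. Relative to this plan, the order $\sqrt S$ is best possible. We also determine the plan's exact worst-case accuracy. Among instances in which its value is at least $\kappa$ times the sum of the regions' single-vehicle values, the fraction that can be guaranteed is $(\sqrt{1+\kappa}-1)/(\sqrt{1+\kappa}+1)$. The policy uses a small virtual reserve in each region, formed from groups of two or more units. This reserve gives the controlled system an exact product-form distribution at every time, so the cost of competition between vehicles is paid only once per region.

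## 1. Introduction

The value of a ride depends on the requests that follow it. Operators commonly estimate this value from a plan in which future demand equals its mean. Mo et al. (2026) turn such a plan into an admission rule by applying one calibrated threshold to the planned service fraction. They ask how far this rule can fall below optimal dispatch, and exhibit a hub network on which the loss is linear in fleet size. Their example has one vehicle per origin and little demand at each. It leaves a basic question open: what can be guaranteed on a general network when supply and demand are this thin?

The first obstacle is the plan itself. Suppose one vehicle needs an unpaid ride to the airport in the morning in order to serve a \$100 ride in the afternoon. Each of the two request counts is Poisson with mean $0.1$. The mean-demand plan sends a tenth of the vehicle along both rides and predicts \$10. The vehicle actually earns $100(1-e^{-0.1})^2\approx\$0.91$. As the means decrease, the ratio becomes unbounded.

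One linear constraint removes this error: the fraction of requests served in a region cannot exceed the expected number of idle vehicles there. The resulting *availability plan* is exact for one vehicle. For a fleet, a second obstacle appears. The plan treats two vehicles in the same region as though each had its own request stream. Such meetings recur throughout the day. A vehicle that loses a request to another vehicle may have no way to rejoin its planned route, because demand changes and empty moves are unavailable. Charging for each meeting gives a bound that deteriorates with the horizon.

We propose *reserve admission*, which pays for all meetings in a region with a single charge. The policy moves tokens, some representing vehicles and some virtual. The tokens reproduce a fraction $\rho$ of the plan exactly in expectation. For small $\rho$, each region needs only about $\rho^2$ virtual tokens in expectation, however long the day lasts. Balancing revenue of order $\rho$ against a cost of order $S\rho^2$ leads to the square root.

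Our contributions are as follows. All concern known Poisson demand, an initially idle fleet and no empty relocation.

1. We give a policy that earns at least $1/(15\sqrt S)$ of the availability plan's value, and hence of optimal online revenue (Theorem 2). To our knowledge, no earlier ratio for this finite-horizon problem is independent of both fleet size and horizon. The factor improves to $O(\log S)$ if every region starts with a vehicle (Corollary 1).

2. We determine the accuracy of the availability plan. Its value $\bar V$ and the optimal revenue $V^*$ satisfy
$$V^*\le\bar V\le V^*+2\sqrt{UV^*},$$
where $U$ sums the value of one vehicle over all starting regions (Theorem 1). The upper bound is asymptotically exact at every ratio $\bar V/U$, and the worst value of $\bar V/V^*$ is $\Theta(\sqrt S)$ (Theorem 3).

3. We show that every availability plan, scaled by any $\rho<1$, is the mean flow of a token system with an explicit transient product form (Proposition 3). Each decision in that system uses only the token count at the request's origin.

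## 2. Literature review

### 2.1 Guarantees for relocating vehicles

Most approximation guarantees concern stationary demand and long-run average revenue. With $C$ vehicles and no travel times, Waserhole and Jost (2016) and Banerjee et al. (2022) obtain the fraction $C/(C+S-1)$. Banerjee et al. and Benjaafar and Shen (2023) also treat travel times. Elmachtoub and Shi (2026) let availability differ across regions and show that static prices earn at least half the optimum for all $C$ and $S$. Balseiro et al. (2021) prove asymptotic optimality on large hub-and-spoke networks.

For time-varying demand, Chen et al. (2024) bound the loss of pricing policies as the market grows. Kanoria and Qian (2024) give guarantees for large fleets under slowly varying, unknown rates. Chandrasekaran (2026) certifies gaps for individual truckload instances and proves asymptotic optimality when idle supply stays plentiful.

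### 2.2 Rounding plans and product forms

Reproducing a fixed fraction of a relaxed solution is a standard aim in online rounding (Alaei 2014). Papadimitriou et al. (2021) use an availability constraint to compete with the optimal online policy in bipartite matching, where each resource is used once. Our constraint rests on the same independence between a new request and the current state.

The analysis adapts the output theorem of Burke (1956) and the quasi-reversibility argument of Kelly (1979). Transient product forms are familiar for infinite-server networks (Massey and Whitt 1993, Boucherie and Taylor 1993). A region is a single server, since all its vehicles share one request stream. Whitt (2015) stabilizes a single-server queue by matching its service rate to its arrival rate. In our construction the queue distribution follows the plan, and the dependence of service on queue length changes over time.

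### 2.3 Differences from key references

We use the fleet model of Mo et al. (2026), with known Poisson rates and an idle initial fleet. Their general performance guarantees compare one threshold policy with another, whereas ours compare with the optimal policy. Elmachtoub and Shi (2026) also compare with the optimum in thin markets, but their argument uses steady-state flow balance. Here the initial placement and the end of the day matter, and demand need not be stationary on any interval.

## 3. Problem description

### 3.1 Requests and vehicles

There are $S$ regions, $Z$ request types and a horizon $H=T\Delta$. Type $z$ has origin $o_z$, destination $d_z$, reward $r_z\in[0,R]$ and duration $\ell_z\Delta$, where $\ell_z$ is a positive integer. Region $s$ starts with $b_s$ idle vehicles, and $C=\sum_s b_s\ge1$.

Each request is accepted or lost on arrival. Acceptance needs an idle vehicle at the origin, which becomes idle at the destination when the ride ends. Vehicles move in no other way, and rides must end by $H$.

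### 3.2 Demand information and objective

**Assumption 1.** Requests of different types form independent Poisson processes with known, bounded, measurable rates $\alpha_z(t)$.

This assumption holds throughout. We set $\alpha_z(t)=0$ for $t<0$ and for $t>H-\ell_z\Delta$. A policy may randomize but cannot observe future requests. Let $V^*$ be the supremum of expected revenue over policies.

Let $v_s(t)$ be the optimal expected revenue of a single vehicle, operating alone, that is idle in region $s$ at time $t$. It solves the dynamic programming equation
$$-v_s'(t)=\sum_{z:o_z=s}\alpha_z(t)\,\bigl[r_z+v_{d_z}(t+\ell_z\Delta)-v_s(t)\bigr]_+,\qquad v_s(H)=0. \tag{1}$$
Thus $v_s$ is continuous and nonincreasing. Define
$$U:=\sum_s v_s(0)\le SRT.$$

## 4. Fleet planning with availability

### 4.1 The plan

A plan specifies measurable service rates $x_z(t)$, equal to zero for $t<0$. Its inflow and idle supply in region $s$ are
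$$\mu_s(t)=\sum_{z:d_z=s}x_z(t-\ell_z\Delta),\qquad n_s(t)=b_s+\int_0^t\Bigl[\mu_s(u)-\sum_{z:o_z=s}x_z(u)\Bigr]du. \tag{2}$$
A plan must satisfy $n_s(t)\ge0$ and
$$0\le x_z(t)\le\alpha_z(t)\min\{1,n_{o_z}(t)\}. \tag{3}$$
Its value is $W(x)=\sum_z r_z\int_0^Hx_z(t)\,dt$, and $\bar V$ is the supremum of $W(x)$ over plans. The ordinary mean-demand plan has $1$ in place of the minimum in (3).

**Proposition 1 (Upper bound).** *An optimal plan exists, and $V^*\le\bar V$.*

*Proof.* See Section EC.1. □

Given a plan, a *planned vehicle* operates alone and accepts a feasible type-$z$ request at time $t$ with probability $x_z(t)/[\alpha_z(t)n_{o_z}(t)]$. We read $0/0$ as zero.

**Lemma 1 (Planned vehicles).** *Weight a planned vehicle that starts in region $s$ by $b_s$. The weighted sums of these vehicles' expected service rates and idle probabilities are $x$ and $n$. This also holds for nonnegative real $b_s$.*

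*Proof.* See Section EC.1. □

For $C=1$, the lemma gives $\bar V=V^*$. Any gap for larger fleets therefore comes from vehicles competing for requests.

One proof uses plans with *terminal rides*. Such a plan specifies a measurable set of pairs $(z,t)$ whose rides are omitted from the inflow in (2). Vehicles taking those rides leave the plan. Unless stated otherwise, this set is empty.

### 4.2 Computing the plan

**Proposition 2 (Finite linear program).** *Suppose the rates are constant on each interval $[i\Delta,(i+1)\Delta)$, and let $\Lambda=\sum_z\sup_t\alpha_z(t)$. For every $\varepsilon>0$, a linear program of size polynomial in $S,Z,T,\Lambda\Delta$ and $R/\varepsilon$ yields single-vehicle acceptance probabilities whose expected flows form a plan of value at least $\bar V-\varepsilon$.*

*Proof.* See Section EC.1. □

The remaining offline work is the integration of (1) and of linear flow equations. We treat these integrations as exact.

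## 5. Reserves and online admission

Fix a plan $x$, possibly with terminal rides, and a scale $\rho\in(0,1)$.

### 5.1 The target distribution

Let $a_s=\min\{1,\max_t n_s(t)\}$ be the peak planned availability in region $s$. Define a distribution $\pi_{s,t}$ on the nonnegative integers by
$$\sum_{k\ge0}\pi_{s,t}(k)w^k=\exp\Bigl\{\rho n_s(t)(w-1)+\sum_{j\ge2}\frac{(\rho a_s)^j}{j}(w^j-1)\Bigr\}. \tag{4}$$
The first term describes a Poisson number of single tokens that follows the plan. The second describes the *reserve*: an independent Poisson number of groups of each size $j\ge2$. The reserve's distribution does not depend on time, and its mean is $(\rho a_s)^2/(1-\rho a_s)$.

The reserve comes from the classical compound Poisson representation of a geometric variable, with the groups of size one removed. Removing them makes its mean quadratic in $\rho$.

### 5.2 The admission rule

At time zero, place $N_s(0)\sim\pi_{s,0}$ tokens in region $s$, independently across regions. Attach vehicles to $\min\{N_s(0),b_s\}$ of them. These tokens are *real* and the others are *virtual*. Unattached vehicles stay parked.

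Suppose a type-$z$ request arrives at time $t$ and finds $k\ge1$ idle tokens at its origin $s$. The policy *selects* it with probability
$$p_z(t,k)=\frac{\rho x_z(t)}{\alpha_z(t)}\cdot\frac{\pi_{s,t}(k-1)}{\pi_{s,t}(k)}. \tag{5}$$
We set $p_z(t,k)=0$ if $k=0$ or $x_z(t)=0$.

A selected request takes one idle token, a real one if possible. The token reaches the destination after the ride's duration, or leaves the system if the ride is terminal. The passenger is accepted exactly when the token is real.

**Lemma 2 (Feasibility).** *The numbers in (5) are well defined and lie in $[0,1]$.*

*Proof.* See Section EC.2. □

With one token present, (5) is the planned vehicle's rule. With two, it multiplies that probability by $2n_s(t)^2/[n_s(t)^2+a_s^2]$. A pair is therefore released slowly when the plan expects the region to be nearly empty, because it probably belongs to the reserve.

### 5.3 The distribution of the token system

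Let $N_s(t)$ be the idle token count. Let $\Xi_t$ record the types and start times of rides selected by time $t$ that are terminal or end after $t$.

**Proposition 3 (Transient product form).** *At each time $t$, the objects $N_1(t),\dots,N_S(t),\Xi_t$ are mutually independent, and $N_s(t)\sim\pi_{s,t}$. The process $\Xi_t$ is Poisson with intensity $\rho x_z(u)\,du$ on the set of rides it can contain.*

*Consequently, type-$z$ requests are selected at expected rate $\rho x_z(t)$. The rate is the same conditional on no terminal ride having been selected before $t$.*

*Proof.* See Section EC.2. □

The proposition is exact for every horizon, and regions may fill and empty any number of times. Tokens earn exactly $\rho W(x)$ in expectation. It remains to bound the share earned by virtual tokens.

## 6. Revenue guarantees

### 6.1 Revenue of reserve admission

**Theorem 1 (One charge per region).** *For every plan $x$ and $\rho\in(0,1)$, reserve admission has expected revenue at least*
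$$\rho W(x)-\frac{\rho^2}{1-\rho}\sum_s a_s^2\,v_s(0)\,\bigl(\rho e^{1-\rho}\bigr)^{(b_s-1)_+}. \tag{6}$$
*If $\bar V>0$, an optimal plan and $\rho=1-\sqrt{U/(\bar V+U)}$ give expected revenue at least*
$$\bigl(\sqrt{\bar V+U}-\sqrt U\bigr)^2=\varphi(\bar V/U)\,\bar V,\qquad \varphi(\kappa):=\frac{\sqrt{1+\kappa}-1}{\sqrt{1+\kappa}+1}. \tag{7}$$
*In particular, $\bar V\le V^*+2\sqrt{UV^*}$.*

*Proof.* See Section EC.3. □

Each region costs a fixed multiple of one vehicle's value, however often it is used. Since $\varphi(\kappa)\ge1-2/\sqrt\kappa$, the policy is nearly optimal when the plan is worth much more than $U$. For small $\kappa$, the fraction is about $\kappa/4$.

### 6.2 A guarantee for every instance

Theorem 1 does not by itself give a ratio in terms of $S$. A rarely reached region may have a very large single-vehicle value, making $U$ much larger than $\bar V$. We address this by stopping the token system when a token first takes a ride to a sufficiently valuable state. If that token is real, its vehicle then operates alone.

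**Theorem 2 (Square-root guarantee).** *For any plan $x$, let $A=\sum_s a_s^2\le S$. The policy constructed from $x$ in Section EC.4 has expected revenue at least $W(x)/(15\sqrt A)$. With an optimal plan, it earns at least*
$$\frac{\bar V}{15\sqrt S}\ \ge\ \frac{V^*}{15\sqrt S}.$$

*Proof.* See Section EC.4. □

Regions in which the plan seldom has an idle vehicle contribute little to $A$. The dependence on $S$ also weakens when the initial fleet covers the service area.

**Corollary 1 (Initial coverage).** *If $b_s\ge1$ for all $s$, a policy earns at least $\bar V/[4(1+\lceil6\log 2S\rceil)]$. If $b_s\ge m\ge2$ for all $s$, reserve admission with an optimal plan and a suitable $\rho$ earns at least*
$$\Bigl(1-2\sqrt{2\log(Sm)/(m-1)}\Bigr)\bar V.$$

*Proof.* See Section EC.3. □

### 6.3 Tightness

**Theorem 3 (Exact accuracy of the plan).**

*(a) For every $\kappa>0$, the infimum of $V^*/\bar V$ over instances with $\bar V\ge\kappa U>0$ equals $\varphi(\kappa)$.*

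*(b) The supremum of $\bar V/V^*$ over instances with $S$ regions and $\bar V>0$ is $\Theta(\sqrt S)$ as $S\to\infty$.*

*Proof.* See Section EC.5. □

The extremal instance in both parts is a line of regions with constant rates and a reward only on the last ride. By part (a), no other network or pattern of time variation makes the plan less accurate at a given value of $\bar V/U$.

## 7. Conclusion and discussion

A mean-demand plan with an availability constraint supports a revenue guarantee on every network, even when most regions are empty and demand changes abruptly. Reserve admission attains the best possible worst-case fraction of this plan in terms of $\bar V/U$. Its stopped version attains the best possible order in terms of $S$.

Theorem 3 limits comparisons with $\bar V$. It does not exclude a better efficient approximation of $V^*$ based on a different benchmark. The product form also relies on known Poisson rates and on pickups within a region. Estimated rates, other arrival processes and pickups across regions remain open. The policy discards some serviceable requests to preserve its distribution, and we have not evaluated it numerically.

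# Electronic Companion

We use the following standard consequence of (1). Follow one vehicle or token under any nonanticipating rule. Add its rewards so far to the value of $v$ at the region and time of its next availability. This sum is constant during a ride and has nonpositive drift while the unit is idle, so it is a bounded supermartingale. We call this the *single-vehicle bound*. It remains valid when the rule uses other requests, other tokens or independent randomization.

## EC.1. Plans

**Proof of Proposition 1.** Fix a policy, and let $n_s(t)$ be its expected number of idle vehicles. The expected number of type-$z$ acceptances in a Borel set $B$ is at most the expected number of requests in $B$ that find an idle vehicle. By Poisson compensation, the latter equals
$$\int_B\alpha_z(t)\,\mathbb P(\text{a vehicle is idle at }o_z\text{ just before }t)\,dt\ \le\ \int_B\alpha_z(t)\min\{1,n_{o_z}(t)\}\,dt.$$
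Expected acceptances therefore have a density $x_z$ satisfying (3). Taking expectations in vehicle conservation gives (2), and the policy earns $W(x)$. Hence $V^*\le\bar V$.

A maximizing sequence of plans is bounded in $L^\infty$, so it has a weak-* convergent subsequence. Along this subsequence the functions $n_s$ converge pointwise and boundedly. The integral of (3) over any Borel set passes to the limit, as does $W$. After modification on a null set, the limit is an optimal plan. □

**Proof of Lemma 1.** Put $h_z=x_z/n_{o_z}\le\alpha_z$. The weighted idle probabilities $y_s$ solve
$$y_s'(t)=\sum_{z:d_z=s}(h_zy_{o_z})(t-\ell_z\Delta)-\sum_{z:o_z=s}h_z(t)y_s(t),\qquad y_s(0)=b_s.$$
This linear system has a unique solution, obtained successively on intervals of length $\Delta$. By (2), $n$ solves it. Thus $y=n$, and the service rates are $h_zn_{o_z}=x_z$. □

**Proof of Proposition 2.** Choose a cell length $h$ that divides $\Delta$, and put $\eta=\Lambda h$. Maximize $W$ over flows that are constant on cells, subject to (2), $n\ge0$, $0\le x_z\le\alpha_z$ and $x_z\le\alpha_z(n_{o_z}+\eta)$. Since $n$ is linear on each cell, it suffices to impose the constraints at the cell's two endpoints. This is a linear program of size polynomial in $S$, $Z$ and $H/h$.

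Average an optimal plan over each cell. Durations are multiples of $h$, so averaging preserves $W$ and the values of $n$ at cell endpoints. Since $|n_s'|\le\Lambda$, the averaged flow is feasible. An optimal solution $\bar x$ of the program therefore has $W(\bar x)\ge\bar V$.

The flow $\bar x$ is a plan for the initial masses $b_s+\eta$. Take its planned vehicles, and let $x$ be their expected flow with weights $b_s$ only. By Lemma 1, $x_z\le\bar x_z\le\alpha_z$. Also $x_z\le\alpha_zn_{o_z}$, because acceptance probabilities are at most one. Thus $x$ is a plan for $b$.

The single-vehicle bound gives $W(x)\ge W(\bar x)-\eta U$. It suffices to take $\Delta/h=1+\lceil\Lambda\Delta SRT/\varepsilon\rceil$. □

## EC.2. The token system

**Proof of Lemma 2.** Suppose $x_z(t)>0$, and let $s=o_z$. Then $n_s(t)>0$, so every $\pi_{s,t}(k)$ is positive. Put $\beta=\rho\min\{1,n_s(t)\}$. A geometric variable $G$ with $\mathbb P(G=k)=(1-\beta)\beta^k$ has generating function
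$$\frac{1-\beta}{1-\beta w}=\exp\Bigl\{\sum_{j\ge1}\frac{\beta^j}{j}(w^j-1)\Bigr\}. \tag{EC.1}$$
We have $\beta\le\rho n_s(t)$ and $\beta\le\rho a_s$. Each coefficient in the exponent of (EC.1) is therefore at most the corresponding coefficient in (4). Hence $\pi_{s,t}$ is the law of $G+Y$ for an independent nonnegative compound Poisson variable $Y$, and
$$\pi_{s,t}(k)=\sum_{i\le k}(1-\beta)\beta^{k-i}\,\mathbb P(Y=i)\ge\beta\,\pi_{s,t}(k-1).$$
By (3), $\rho x_z(t)/\alpha_z(t)\le\beta$. Thus $p_z(t,k)\le1$. □

**Proof of Proposition 3.** Set $\pi_{s,t}(-1)=0$. For every $k\ge0$ and $s=o_z$, rule (5) gives
$$\alpha_z(t)p_z(t,k)\pi_{s,t}(k)=\rho x_z(t)\pi_{s,t}(k-1). \tag{EC.2}$$

*One region.* Fix $s$ and a time $t_0$. Suppose that $N_s(t_0)\sim\pi_{s,t_0}$ and that tokens then arrive as a Poisson process of rate $\rho\mu_s$. Suppose also that the initial count, these arrivals, and the region's later requests and random choices are independent. Below we suppress $s$, and sums run over types originating there.

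Differentiating (4) and using (2) gives, for almost every $t$,
$$\pi_t'(k)=\rho\Bigl(\mu-\sum_zx_z\Bigr)\bigl[\pi_t(k-1)-\pi_t(k)\bigr]. \tag{EC.3}$$
Take measurable functions $f_z(t)\in[0,1]$, and define
$$q_t(k)=\mathbb E\Bigl[\mathbf 1\{N(t)=k\}\prod_i f_{z_i}(t_i)\Bigr],$$
where the product runs over the region's selections in $(t_0,t]$. With $q_t(-1)=0$, the forward equation is
$$q_t'(k)=\rho\mu\,[q_t(k-1)-q_t(k)]+\sum_z\alpha_z\bigl[f_z\,p_z(t,k+1)q_t(k+1)-p_z(t,k)q_t(k)\bigr].$$
By Lemma 2, this is a linear equation in $\ell^1$ with uniformly bounded operators. Its solution is unique.

Substitute $q_t=c(t)\pi_t$. By (EC.2) and (EC.3), the right side becomes
$$c\Bigl\{\rho\mu[\pi_t(k-1)-\pi_t(k)]+\rho\sum_zx_z[f_z\pi_t(k)-\pi_t(k-1)]\Bigr\}=c\Bigl\{\pi_t'(k)+\rho\sum_zx_z(f_z-1)\pi_t(k)\Bigr\}.$$
The solution is therefore
$$q_t(k)=\pi_t(k)\exp\Bigl\{\rho\int_{t_0}^t\sum_zx_z(u)[f_z(u)-1]\,du\Bigr\}.$$
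The exponential is the generating functional of a Poisson process. Hence $N(t)\sim\pi_t$, and the selections in $(t_0,t]$ form a Poisson process of intensity $\rho x_z$ that is independent of $N(t)$.

*The network.* The claim holds at time zero. Assume it holds at $t_0$, and take $t\in(t_0,t_0+\Delta]$. Split $\Xi_{t_0}$ into $S+1$ parts: for each region, the nonterminal rides that end there during $(t_0,t]$, and a remainder. These parts are independent Poisson processes, independent of the counts at $t_0$.

Every ride lasts at least $\Delta$. The part for region $s$ thus contains all its arrivals in $(t_0,t]$ and has arrival rate $\rho\mu_s$. During this interval the regions evolve from independent inputs, and the one-region calculation applies to each. Their final counts, their new selections and the remainder are mutually independent. The new selections and the remainder together form $\Xi_t$, which completes the induction.

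Finally, summing (EC.2) over $k$ gives the expected selection rate $\rho x_z(t)$. The event that no terminal ride has been selected is determined by $\Xi_t$, so conditioning on it leaves the law of $N_{o_z}(t)$ unchanged. At a fixed time, these objects equal their left limits almost surely. This proves the conditional statement. □

## EC.3. Proofs of Theorem 1 and Corollary 1

We first show that the expected number of virtual tokens created in region $s$ satisfies
$$\mathbb E\,(N_s(0)-b_s)_+\le\frac{\rho^2a_s^2}{1-\rho}\bigl(\rho e^{1-\rho}\bigr)^{(b_s-1)_+}\le\frac{\rho^2a_s^2}{1-\rho}. \tag{EC.4}$$
If $b_s=0$, the left side is the reserve's mean $(\rho a_s)^2/(1-\rho a_s)$, which satisfies the bound.

If $b_s=b\ge1$, then $a_s=1$. By (4) and (EC.1), $N_s(0)$ has the law of $G+P$, where $G$ is geometric with parameter $\rho$ and $P$ is an independent Poisson variable with mean $\rho(b-1)$. For every integer $i$, we have $\mathbb P(G\ge i)\le\rho^i$. Therefore
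$$\mathbb P(N_s(0)\ge b+j)\le\rho^{b+j}\,\mathbb E\rho^{-P}=\rho^{j+1}\bigl(\rho e^{1-\rho}\bigr)^{b-1}.$$
Summing over $j\ge1$ and using $\rho e^{1-\rho}\le1$ proves (EC.4).

**Proof of Theorem 1.** By Proposition 3, all tokens together earn $\rho W(x)$ in expectation. Conditional on the initial draw, a virtual token created in region $s$ earns at most $v_s(0)$ in expectation, by the single-vehicle bound. Subtracting these earnings and using (EC.4) gives (6).

For an optimal plan, put $e_0=1-\rho$. Expression (6) is at least
$$\rho\bar V-\frac{\rho^2U}{1-\rho}=\bar V+2U-e_0(\bar V+U)-\frac{U}{e_0}.$$
If $\bar V>0$, then $U>0$ by Lemma 1. Taking $e_0=\sqrt{U/(\bar V+U)}$ gives (7). It follows that $\sqrt{\bar V+U}\le\sqrt{V^*}+\sqrt U$, and squaring gives the last claim. That claim is trivial when $\bar V=0$. □

**Proof of Corollary 1.** Use an optimal plan. Every region has a vehicle, so $v_s(0)\le V^*\le\bar V$ and $U\le S\bar V$.

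For the first claim, let $k=1+\lceil6\log2S\rceil$ and simulate a fleet with $kb_s$ vehicles in region $s$. The plan remains feasible for this fleet. Since $(\sqrt e/2)^6<1/e$, bound (6) with $\rho=1/2$ is at least $\bar V/2-\bar V/4$. In each region, independently of the simulation, choose $b_s$ of the simulated vehicles uniformly at random to be physical. The physical vehicles earn a fraction $1/k$ of the simulated revenue in expectation.

For the second claim, put $e_0=\sqrt{2\log(Sm)/(m-1)}$. We may assume $e_0<1/2$. With $\rho=1-e_0$, we have $\rho e^{1-\rho}\le e^{-e_0^2/2}$. The subtracted term in (6) is then at most $\bar V/(e_0m)\le e_0\bar V$. □

## EC.4. Proof of Theorem 2

Assume $W(x)>0$. Some region starts with a vehicle, so $A\ge1$. Set
$$\rho_0=\frac1{3\sqrt A},\qquad\theta=\rho_0W(x).$$
We construct a policy that earns at least $\theta/5$. If a vehicle starts in a region with $v_s(0)>\theta$, operate that vehicle alone and optimally. Assume from now on that no vehicle does.

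*The stopped plan.* Declare $(z,t)$ terminal when $v_{d_z}(t+\ell_z\Delta)>\theta$. Remove each planned vehicle of $x$ once it takes its first terminal ride. Let $x'$ and $n'$ be the resulting service rates and idle probabilities, weighted by $b$.

By Lemma 1, $n'\le n$ and $x_z'=x_zn'_{o_z}/n_{o_z}$. Hence $x'$ satisfies (3) with $n'$ in place of $n$, and it is a plan with these terminal rides. Its peak availabilities are at most $a_s$. Because $v_s$ is nonincreasing, a vehicle that has not been removed is never idle in a state of value above $\theta$. Thus
$$x_z'(t)=0\quad\text{whenever }v_{o_z}(t)>\theta. \tag{EC.5}$$

Give a ride the *credit* $\tilde r_z(t)=r_z+v_{d_z}(t+\ell_z\Delta)$ if it is terminal, and $\tilde r_z(t)=r_z$ otherwise. Let $\widetilde W=\sum_z\int\tilde r_zx_z'\,dt$, and let $M$ be the total flow of $x'$ on terminal rides. Then
$$\widetilde W\ge W(x),\qquad\widetilde W\ge\theta M.$$
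The first inequality holds because the terminal credit bounds the expected revenue lost by removing a planned vehicle. The second holds because each terminal credit exceeds $\theta$.

Choose $\rho=\min\{\rho_0,1/M\}$, with $1/0=\infty$. Then $\rho M\le1$ and $\rho\widetilde W\ge\theta$.

*The policy.* Run reserve admission for $x'$ at scale $\rho$, up to and including the first selected terminal ride. If that ride uses a real token, its vehicle follows the optimal single-vehicle policy after drop-off. All other later requests are rejected. Later demand is independent of the past, so expected revenue equals the expected credit collected by real tokens up to and including the stop.

*Credit of all tokens.* By Proposition 3, the probability that no terminal ride has been selected before $t$ is at least $e^{-\rho M}$. Conditional on this event, type $z$ is selected at expected rate $\rho x'_z(t)$. The expected total credit is therefore at least
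$$e^{-\rho M}\rho\widetilde W\ge\theta/e.$$

*Credit of virtual tokens.* Let $t_s$ be the first time at which $v_s(t_s)\le\theta$. By (EC.5), a virtual token created in region $s$ stays there until $t_s$. Apply the single-vehicle bound from time $t_s$. Conditional on the initial draw, the token's expected credit is at most $v_s(t_s)\le\theta$.

By (EC.4), the expected number of virtual tokens is at most $A\rho_0^2/(1-\rho_0)\le1/6$. Expected revenue is thus at least
$$\Bigl(\frac1e-\frac16\Bigr)\theta\ \ge\ \frac\theta5=\frac{W(x)}{15\sqrt A}.\qquad\square$$

## EC.5. Proof of Theorem 3

The function $\varphi$ is increasing. Theorems 1 and 2 therefore give one direction of each part, and it remains to construct instances.

*The line.* Take regions $1,\dots,K+1$, with $\Delta=1$ and $H=\tau+K$ for an integer $\tau$. All $C$ vehicles start in region 1. For $s\le K$, type $s$ runs from $s$ to $s+1$, lasts one time unit and has rate one whenever it can finish by $H$. Type $K$ pays one and the others pay zero. Hence $U\le K$.

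Measure time in region $s$ by the local clock $t-(s-1)$. A ride preserves local time, and the last ride must start by local time $\tau$.

Extend the request processes beyond the horizon. Define $D(m,s)$ as the local time of the first type-$s$ request after $\max\{D(m-1,s),D(m,s-1)\}$, with zero boundary values. By induction, no policy makes its $m$th type-$s$ departure before $D(m,s)$.

These are the departure times from $K$ unit-rate exponential servers in series. We use two known facts about them.

- The variable $D(m,K)$ has the law of $G(m,K)$, the maximum weight of a monotone lattice path from $(1,1)$ to $(m,K)$ through independent unit exponential weights (Glynn and Whitt 1991).
- For each $y>0$, $G(\lfloor yK\rfloor,K)/K\to(1+\sqrt y)^2$ in probability (Rost 1981).

In particular,
$$V^*\le\sum_{m=1}^C\mathbb P\{G(m,K)\le\tau\}. \tag{EC.6}$$

For a plan, set $x_1=1$ until local time $\min\{\tau,C-1\}$. For $2\le s\le K$, set $x_s=n_s$ until local time $\tau$. Set all later flows to zero. Then $n_1\ge1$. Since $n_s'=x_{s-1}-n_s$ in local time, induction gives $0\le n_s\le1$ for $2\le s\le K$. Thus (3) holds.

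*Part (a).* Take $\tau=\lceil(1+\kappa)K\rceil$ and $C=\tau+1$. A mass $\tau$ enters the line, and at most $K-1$ of it remains in the intermediate regions. Therefore
$$\bar V\ge\kappa K\ge\kappa U.$$
Fix $y>(\sqrt{1+\kappa}-1)^2$. By Rost's limit and monotonicity in $m$, the terms of (EC.6) with $m\ge yK$ tend to zero uniformly. Since $C=O(K)$, we obtain $\limsup_K V^*/K\le y$. Letting $y$ decrease gives
$$\limsup_{K\to\infty}\frac{V^*}{\bar V}\le\frac{(\sqrt{1+\kappa}-1)^2}{\kappa}=\varphi(\kappa).$$

*Part (b).* Let $K$ be a perfect square, with $C=\sqrt K+1$ and $\tau=K+\sqrt K$. A mass $\sqrt K$ enters the line by local time $\sqrt K$. In the plan, it then passes through $K-1$ independent unit exponential waits. Their sum is at most $K$ with probability tending to $1/2$. Hence $\bar V\ge\sqrt K/3$ for large $K$.

We show that (EC.6) is bounded independently of $K$. Let $m=j+1$ with $1\le j\le\sqrt K$. Divide the $K$ columns into $j$ consecutive blocks, each of length at least $K/(2j)$. Let $X_i$ and $X_i'$ be the sums of the weights in block $i$ along rows $i$ and $i+1$. A monotone path can collect the larger sum in every block, so
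$$G(j+1,K)\ge Y+\frac12\sum_{i=1}^j|X_i-X_i'|,\qquad Y=\frac12\sum_{i=1}^j(X_i+X_i').$$
The variable $2Y$ is a sum of $2K$ independent unit exponentials. Chernoff's bound gives $\mathbb P(Y\le K-y)\le e^{-y^2/K}$ for $y\ge0$.

For a block of length $l$, the difference $X_i-X_i'$ has second moment $2l$ and fourth moment $12l^2+12l\le24l^2$. The Paley–Zygmund inequality gives
$$\mathbb P(|X_i-X_i'|\ge\sqrt l)\ge\frac1{24}.$$
The blocks are independent. Except with probability at most $e^{-j/192}$, at least $j/48$ of them satisfy $|X_i-X_i'|\ge\sqrt l$. In that case
$$\frac12\sum_i|X_i-X_i'|\ge\frac j{96}\sqrt{\frac K{2j}}\ge\frac{\sqrt{jK}}{136}.$$
Substituting in (EC.6) yields
$$V^*\le1+\sum_{j\ge1}\Bigl[e^{-j/192}+\exp\bigl\{-(\sqrt j/136-1)_+^2\bigr\}\Bigr].$$
The series converges, so $\bar V/V^*=\Omega(\sqrt K)$. For general $S$, take the largest square $K\le S-1$ and add isolated regions. □
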